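# Identifying Graphs and Hypergraphs through Fixed-Dimensional Weisfeiler-Leman Algorithms and Short Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

No fixed level of the Weisfeiler-Leman (WL) hierarchy, or of its hypergraph version k-GWL, distinguishes all non-isomorphic inputs. The usual remedy gives each of the $n$ vertices a unique identifier of $\log n$ bits. We show that the label length need not grow with $n$. Every graph has a labeling with 32 bits per vertex under which oblivious 3-WL distinguishes it from every non-isomorphic labeled graph. Through the star expansion, the same holds for every hypergraph if hyperedges are labeled too. For hypergraphs of rank at most $r$, vertex labels with $O_r(1)$ bits on average suffice for oblivious $(r+1)$-GWL. The labels depend on the input and are not canonical. For fixed $r$, they can be sampled in expected polynomial time, and the input can be rebuilt from the stable color table in polynomial time. The linear total length is optimal. On graphs, logarithmic length becomes necessary again if the test is one level lower or if the labels are i.i.d.

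## 1. Introduction

The expressive power of graph neural networks (GNNs) and hypergraph neural networks (HNNs) is commonly measured by WL tests (Xu et al., 2019; Morris et al., 2019; Huang & Yang, 2021). Zhang et al. (2025) extended the high-dimensional tests to hypergraphs, obtaining the k-GWL hierarchy and the corresponding k-HNN models. Climbing this hierarchy is expensive. Level $k$ stores $n^k$ tuples, and some graphs require $k=\Omega(n)$ (Cai et al., 1992).

The alternative is to keep $k$ fixed and label the vertices. Zhang et al. (2025, Section 5.2) consider $(k,l)$-GWL, which gives distinct labels to $l$ vertices. Identifying all graphs in this way still requires $k+l=\Omega(n)$. Identifiers and random features give universal models (Loukas, 2020; Abboud et al., 2021), but their guarantees also rely on an alphabet that grows with the input. This leaves a basic question: **can one fixed label alphabet and one fixed WL level identify every graph, whatever its size?** Such labels cannot work simply by removing all symmetry, since a large clique remains highly symmetric under any of them.

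In this paper we answer the question positively. An alphabet of 32-bit strings and level 3 suffice for all graphs (Theorem 5.1). They also suffice for the star expansions of all hypergraphs, with labels on vertices and hyperedges (Corollary 5.2). For hypergraphs of rank at most $r$, vertex labels of total length $O_r(n)$ suffice at level $r+1$ of the GWL hierarchy (Theorem 5.3). Theorem 5.4 gives the accompanying lower bounds.

The construction can be inverted in polynomial time for fixed $r$ (Theorem 5.5). It follows that 32 suitably chosen unary predicates let fixed-point logic with counting express every polynomial-time graph property, a role classically played by a linear order (Corollary 5.6). We also obtain networks of fixed order that represent every invariant function on a finite family of inputs (Theorem 6.1).

These results are asymptotic. The constant 32 is not optimized, and it improves on identifiers only when $n>2^{32}$. Isomorphic inputs may receive different labelings, so the results do not give a polynomial-time isomorphism test.

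## 2. Related Work

### 2.1. Expressivity through Vertex Labels

Relational pooling averages over all $n!$ vertex orders (Murphy et al., 2019), and $(k,l)$-WL over tuples of marked vertices (Zhou et al., 2023). Random features were analyzed by Sato et al. (2021) and Abboud et al. (2021). Other schemes individualize fewer vertices or reuse colors (Dasoulas et al., 2020; Franks et al., 2023; Pellizzoni et al., 2024). To our knowledge, none bounds the alphabet by a constant on all graphs. Recent hypergraph hierarchies are indexed by hypertree width (Jiang et al., 2026; Aivasiliotis et al., 2026). They vary the test, whereas we fix it.

### 2.2. Symmetry Breaking and Combinatorial Canonization

The closest algorithmic work is the $2^{O(n)}$-time combinatorial canonization of graphs by Corneil & Goldberg (1984), which Laubner (2011) adapted to structures of arity two. It combines individualization with recursion. Our results replace such a search by one static labeling followed by an unmodified WL test, and Theorem 5.3 covers every fixed arity. Group-theoretic isomorphism algorithms (Luks, 1999; Babai, 2016) address a different question from what a fixed WL level can see.

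In group theory, four colors destroy all symmetries of a semiprimitive group that does not contain the alternating group (Devillers et al., 2019). Such results do not imply ours, because WL can fail on graphs with no symmetry.

We borrow three ideas. Counting the vertices that distinguish a pair goes back to Babai (1981). Storing the color of a block in its members is familiar from imprimitive groups (Duyan et al., 2018). Distance-two colorings replace identifiers in distributed computing (Emek et al., 2014).

## 3. Preliminary on the WL Algorithm

A hypergraph has *rank* at most $r$ if every hyperedge has at most $r$ vertices. Vertices and hyperedges may carry discrete features, and singleton hyperedges are treated as vertex features. The *star expansion* is the bipartite incidence graph with its two sides marked.

We use the oblivious test **k-GOWL** of Zhang et al. (2025). The initial color of $\mathbf s\in V^k$ is the ordered isomorphism type of its induced sub-hypergraph. This consists of the intersections of hyperedges with $\mathbf s$, with multiplicity, omitting those of size below two. Let $\theta_j(\mathbf s,w)$ replace entry $j$ by $w$. Combining the two update stages gives

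$$c^{(t+1)}(\mathbf s)=\mathrm{HASH}\Big(c^{(t)}(\mathbf s),\ \{\!\!\{\,\{\!\!\{c^{(t)}(\theta_j(\mathbf s,w))\mid w\in V\}\!\!\}\mid j\in[k]\,\}\!\!\}\Big).$$

On graphs, 3-GOWL is as powerful as oblivious 3-WL, or equivalently folklore 2-WL.

A *labeling* $\ell:V\to\{0,1\}^*$ is an additional vertex feature. Its *total length* is $\sum_v|\ell(v)|$. A test *identifies* a labeled input if it distinguishes it from every non-isomorphic labeled input. The comparison input and its labeling are arbitrary.

## 4. Short Labels for Generalized WL

### 4.1. How the Labeling Works

We repeatedly merge vertices into blocks and recurse on the smaller structure. This raises three research questions (RQs):

**RQ1**: Which merges lose no information?

**RQ2**: How can a few bits make such merges visible to WL?

**RQ3**: Why do the bits not accumulate during the recursion?

#### 4.1.1. Lossless Contraction (RQ1)

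For $r\ge2$, an *$r$-structure* $\mathcal A=(V,c)$ is a coloring of $V^r$ in which the color of a tuple determines which entries are equal. A hypergraph of rank at most $r$ becomes an $r$-structure by recording the features and hyperedges inside each tuple. Two vertices are *twins* if their transposition is an automorphism. Being equal or twins is an equivalence relation.

**Definition 4.1.** A *blocking* of $\mathcal A$ is a partition $\mathcal B$ of $V$ with a *position* map $p:V\to\mathbb N$, such that distinct vertices with the same block and position are twins. The *quotient* $\mathcal A/\mathcal B$ is the $r$-structure on $\mathcal B$ in which the color of $(B_1,\dots,B_r)$ records:

- the equalities among the $B_i$;
- the multiset of positions in each $B_i$;
- the set $\{(p(s_1),\dots,p(s_r),c(\mathbf s))\mid \mathbf s\in B_1\times\dots\times B_r\}$.

The quotient determines $\mathcal A$ up to isomorphism. We use two kinds of blocks: twin classes, and arbitrary sets whose members have distinct positions.

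#### 4.1.2. Local Identifiers from Counting (RQ2)

A *fiber* is a vertex color class of the stable WL coloring. A structure is *discrete* if all fibers are singletons.

In every twin-free, non-discrete structure, we find a relation $R$ and an auxiliary graph $\Gamma$ such that vertices close in $\Gamma$ have substantially different $R$-neighborhoods. We then sum short random strings $\kappa$ over these neighborhoods. The sums take enough values to separate nearby vertices. From them, WL can define a matching in $\Gamma$, and hence a blocking.

#### 4.1.3. Storing the Labels of the Quotient (RQ3)

For graphs, $\kappa$ uses 16 bits, and every vertex that carries these bits joins a block with at least two members. Two members have 32 unused bits between them. This is exactly enough to store the label of their block.

For higher rank we use a global budget instead. A round spends $O_r(|X|)$ bits, where $X$ is a largest fiber, and reduces the number of vertices by at least $|X|/4$.

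**Algorithm 1** (Label $\mathcal A$)

1. If $\mathcal A$ is discrete, return a constant labeling.
2. If $\mathcal A$ has twins, take the twin classes as blocks.
3. Otherwise sample $\kappa$ by Lemma A.5 or A.7, and form blocks by Lemma A.2.
4. Label the quotient recursively.
5. Store the label of each block in its members, after their $\kappa$-bits.

### 4.2. Complexity

There are fewer than $n$ recursive calls. Each runs WL in time $n^{O(r)}$ and samples $\kappa$ in expected polynomial time. The expected total time is therefore polynomial for fixed $r$.

## 5. Theoretical Properties

This section states the guarantees and their limits. The proofs appear in Appendix A.

### 5.1. Identification with Short Labels

**Theorem 5.1.** *Every graph $\mathcal G$ has a labeling $\ell:V\to\{0,1\}^{32}$ such that 3-GOWL identifies $(\mathcal G,\ell)$. It can be sampled in expected polynomial time.*

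**Corollary 5.2.** *Every hypergraph, of any rank, has a 32-bit labeling of its vertices and hyperedges under which 3-GOWL identifies its star expansion.*

The corollary is Theorem 5.1 applied to the star expansion. It may use many more than $n$ bits. For bounded rank, the hyperedges need no labels.

**Theorem 5.3.** *For each $r\ge2$ there is a constant $C_r$ with the following property. Every $n$-vertex hypergraph $\mathcal{HG}$ of rank at most $r$ has a vertex labeling $\ell$ of total length at most $C_rn$ such that $(r+1)$-GOWL identifies $(\mathcal{HG},\ell)$. For fixed $r$, it can be sampled in expected polynomial time.*

Theorem 5.3 bounds the average length, so individual labels may be long.

### 5.2. Limits of Short Labels

**Theorem 5.4.**

1. *On some $n$-vertex graphs, identification by 1-GWL or 2-GOWL needs vertex labels of total length $\Omega(n\log n)$.*
2. *If $2\le k<r$, some hypergraph of rank at most $r$ is not identified by k-GOWL under any vertex labeling.*
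3. *There is $\varepsilon>0$ such that, for infinitely many $n$, some $n$-vertex graph needs total length greater than $\varepsilon n$ at every level $k\le\varepsilon n$.*
4. *For fixed $k$, i.i.d. labels from $\{0,1\}^b$ need $b=\Omega_k(\log n)$ for k-GOWL to identify each $n$-vertex graph with probability at least $1/2$.*

On graphs, the optimal label length thus drops from $\Theta(\log n)$ to $\Theta(1)$ exactly at level 3. In rank $r$, the level in Theorem 5.3 is within one of optimal.

### 5.3. Rebuilding the Input from Its Colors

The *color table* of a labeled $r$-structure lists the stable colors of $(r+1)$-tuples under standard oblivious WL, in canonical order. It records their initial colors, their neighbor counts in each coordinate, and the effect of rearranging coordinates. It contains no vertex names.

**Theorem 5.5.** *Fix $r$. For the labelings constructed in Theorems 5.1 and 5.3, an isomorphic copy of the input can be computed from the color table in polynomial time.*

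**Corollary 5.6.** *For every polynomial-time graph property $P$, there is a sentence $\varphi$ of fixed-point logic with counting such that, for all graphs $\mathcal G$,*

$$\mathcal G\in P\iff \exists\, U_1,\dots,U_{32}\subseteq V:\ (\mathcal G,U_1,\dots,U_{32})\models\varphi .$$

## 6. k-HNNs with Short Labels

On a finite family of inputs, a tuple-based k-HNN with enough layers and injective aggregation, update and readout matches k-GOWL (Zhang et al., 2025, Theorem 6.2). A final multilayer perceptron can then assign any values to the resulting classes. We use this model with full neighborhoods, not its set-based or local variants.

**Theorem 6.1.** *Let $f$ be an isomorphism-invariant real function on a finite family of graphs. There are 3-HNNs $N$ and $N'$ such that, for every $\mathcal G$ in the family:*

1. *$N(\mathcal G,\ell)=f(\mathcal G)$ for every labeling that the sampler of Theorem 5.1 can return;*
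2. *$\mathbb E_\ell\, N'(\mathcal G,\ell)=f(\mathcal G)$ for independent uniform 32-bit labels.*

*The same holds in rank at most $r$ with $(r+1)$-HNNs. There, part 1 uses the sampler of Theorem 5.3, and part 2 averages over all labelings of total length at most $C_rn$.*

Part 2 replaces the $n!$ terms of relational pooling by $2^{O_r(n)}$ terms. It makes no claim about variance. Neither part bounds the width of the network.

## 7. Conclusion

At WL level 3, a fixed label alphabet suffices to identify all graphs. In bounded rank, a fixed GWL level needs only constantly many bits per vertex on average. We leave open the smallest possible alphabet for graphs, and whether the average bound of Theorem 5.3 can be made to hold at every vertex.

## A. Proof

### A.1. Tools

Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ variables. A formula can be written with $k$ variables whenever each subformula has at most $k$ free variables. We use the following published results.

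**(F1)** Standard oblivious k-WL, which keeps its $k$ neighbor multisets in order, gives two tuples the same stable color exactly when they satisfy the same $\mathsf C^k$ formulas. There is a constant $a$ such that, for every $k$, two non-isomorphic connected graphs of equal order at most $ak$ satisfy the same $\mathsf C^k$ sentences (Cai et al., 1992).

**(F2)** Consider events determined by independent random variables. Suppose each has probability at most $q$ and shares variables with at most $D$ events, including itself. If $\mathrm e\,qD\le1$, some assignment avoids all events (the Lovász local lemma). Resampling finds one after an expected number of steps linear in the number of events (Moser & Tardos, 2010).

**(F3)** For each $j\ge1$ there are $B_j,\beta_j>0$ with the following property. Let $P$ be a multilinear polynomial of degree $j$ in independent uniform signs. If $P$ has $\nu$ variable-disjoint monomials of degree $j$ with coefficients $\pm1$, then $\Pr[P=0]\le B_j\nu^{-\beta_j}$ (Razborov & Viola, 2013; Meka et al., 2016).

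**From GOWL to logic.** Let $k=r+1\ge3$ and $n\ge2$. As $w$ varies in $\theta_j(\mathbf s,w)$, the coordinate pairs whose equality status changes are exactly those containing $j$. Each inner multiset therefore reveals $j$, so k-GOWL performs the standard oblivious refinement.

Its initial colors detect any hyperedge of size above $r$. They also give the number of hyperedges of each feature that contain a given set of size $2,\dots,r$. Subtracting the multiplicities of proper supersets, by downward induction on size, defines the multiplicity of each hyperedge with $r$ variables. By (F1), it suffices to identify labeled $r$-structures in $\mathsf C^{r+1}$.

**Conventions.** From now on, *definable* and *identified* refer to $\mathsf C^{r+1}$. Formulas may depend on the structure. A function is definable if its level sets are. We encode finite tuples of values as natural numbers when needed.

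A *class* is a maximal set of tuples, of a common length at most $r$, that satisfy the same formulas. Classes are definable, and the fibers are the classes of vertices. For a relation $R$, write $R(u)=\{\mathbf t\mid(u,\mathbf t)\in R\}$.

We repeatedly use *regularity*. For a definable relation on pairs $(\mathbf s,\mathbf t)$ of total length at most $r+1$, the number of $\mathbf t$ related to $\mathbf s$ depends only on the class of $\mathbf s$. In particular, a class of pairs is biregular between two fibers. Its *valency* is its out-degree.

### A.2. Contraction

**Lemma A.1.** *Let $(\mathcal B,p)$ be a blocking of $\mathcal A$ that is definable in $(\mathcal A,\ell)$. Label each block by its content*

$$\ell^*(B)=\{\!\!\{(p(v),\ell(v))\mid v\in B\}\!\!\}.$$

*If $(\mathcal A/\mathcal B,\ell^*)$ is identified, so is $(\mathcal A,\ell)$.*

*Proof.* The twin relation is definable, since a tuple moved by $(u\,v)$ has at most $r-1$ entries outside $\{u,v\}$. Being a blocking is therefore expressible. If $(\mathcal A',\ell')$ satisfies the same sentences as $(\mathcal A,\ell)$, the same formulas define a blocking $(\mathcal B',p')$ in it.

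Every formula about the labeled quotient translates into a formula about representatives of blocks:

- Equality becomes membership in the same block.
- Contents and position multisets are defined by counting inside a block.
- To test an entry $(i_1,\dots,i_r,\gamma)$ of a quotient color, replace the representatives one at a time by block members in positions $i_1,\dots,i_r$, and test for color $\gamma$. At most $r+1$ variables are free at any point.
- To count blocks, count vertices in blocks of each size $z$ and divide by $z$.

The two labeled quotients thus satisfy the same sentences, so they are isomorphic. Matched blocks have equal contents. The isomorphism therefore lifts to a vertex bijection that preserves positions and labels.

By the twin condition, the color of a tuple is determined by its blocks, positions and equality pattern. The quotient records this color, so the lift is an isomorphism. ∎

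The last argument also shows how to rebuild $\mathcal A$ from its quotient. We will apply the lemma when $(\mathcal A/\mathcal B,\bar\ell)$ is identified, and $\bar\ell(B)$ and $\ell^*(B)$ determine each other given the color of $B$. In that case $(\mathcal A/\mathcal B,\ell^*)$ is identified as well.

Let $\Gamma$ be a graph on $W\subseteq V$ and let $\lambda:W\to\mathbb N$. Call a vertex *clean* if no other vertex within $\Gamma$-distance two has the same $\lambda$-value. Let $W_0$ be the set of clean vertices that have a clean neighbor.

**Lemma A.2.** *If $\Gamma$ and $\lambda$ are definable, then $W_0$ has a definable partition into blocks of size at least two, with definable positions that are distinct within each block.*

*Proof.* In $\Gamma[W_0]$, adjacent vertices have different values, and the edges joining any two given values form a matching. Process the pairs of values in lexicographic order. For each pair, add all its edges whose endpoints are still unmatched. Every step is definable, and the result is a maximal matching.

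Put $a(v)=v$ if $v$ is matched. Otherwise let $a(v)$ be its neighbor in $W_0$ of least value. This neighbor exists by the definition of $W_0$, is unique by cleanliness, and is matched by maximality.

For each matching edge $\{x,y\}$, take the block $a^{-1}(\{x,y\})$. Give $v$ the position $(\lambda(v),\lambda(a(v)))$. These positions are distinct within a block, because $\lambda(x)\ne\lambda(y)$ and vertices with the same image under $a$ are within distance two. All these definitions need only three variables. ∎

We extend this partition to a blocking by making all other vertices singleton blocks. When $\lambda$ comes from a labeling $\kappa$, we append $\kappa(v)$ to the position of every vertex.

### A.3. Relations That Separate Nearby Vertices

**Lemma A.3.** *Let $X$ be a fiber with $|X|\ge2$. Let $d$ be the least valency of a class of pairs of distinct vertices of $X$. At least one of the following holds.*

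- *(a) Some such class $R$ of valency $d$ satisfies $|R(u)\setminus R(v)|\ge d/4$ for all distinct $u,v\in X$.*
- *(b) $X$ is partitioned into sets of a common size $h$, called cliques, with $3\le h$ and $d<h<2d$. The ordered pairs of distinct vertices in a common clique form one class $T$.*

*Proof.* Take such a class $R$ of valency $d$. Its in-degrees also equal $d$. The function $\rho(u,v)=|R(u)\setminus R(v)|$ is a pseudometric on $X$ and is constant on classes. If (a) fails, some class $T$ of pairs of distinct vertices has $\rho=\delta<d/4$.

Consider the ball $K=\{v\in X\mid\rho(u,v)\le2\delta\}$. Each member sends more than $d/2$ arcs into $R(u)$, which receives $d^2$ arcs in total. Hence $|K|<2d$.

The set $K\setminus\{u\}$ is a disjoint union of sets $T'(u)$ for classes $T'$, each of size at least $d$. It contains $T(u)$, so it equals $T(u)$. Thus the conditions $\rho\le\delta$ and $\rho\le2\delta$ both define the union of $T$ with the diagonal. By the triangle inequality, this is an equivalence relation. Its parts have size $h=|K|$ with $d+1\le h<2d$, which forces $h\ge3$. ∎

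In case (b), a *witness* for $(u,v)\in T$ is a tuple $\mathbf t$ of at most $r-1$ distinct vertices, avoiding $u$ and $v$, such that $(u,\mathbf t)$ and $(v,\mathbf t)$ lie in different classes.

**Lemma A.4.** *Given a witness, one of these two classes, $R$, satisfies $|R(u')\setminus R(v')|>|R(u')|/2$ for all $(u',v')\in T$.*

*Proof.* For each of the two classes, consider the vertices $w$ in the clique of $u$ with $(w,\mathbf t)$ in that class. These two sets are disjoint. Choose $R$ so that its set has size $g\le h/2$.

By regularity, for every $(u',\mathbf t')\in R$, exactly $g$ vertices $w$ in the clique of $u'$ satisfy $(w,\mathbf t')\in R$. Also, $|R(u')\setminus R(v')|$ is constant on $T$. Double counting gives

$$(h-1)\,|R(u')\setminus R(v')|=(h-g)\,|R(u')|.$$

Since $h-g\ge h/2$, the claim follows. ∎

### A.4. Graphs

**Lemma A.5.** *Let $\mathcal A$ be a twin-free, non-discrete 2-structure. There is a definable graph $\Gamma$ on a nonempty definable set $W$ with the following property. In expected polynomial time, one can sample $\kappa:W\to\{0,1\}^{16}$ such that a function $\lambda$ definable in $(\mathcal A,\kappa)$ has $W_0=W$.*

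*Proof.* We first find $W$, a graph $\Gamma$ without isolated vertices, a definable relation $S\subseteq W^2$, and an integer $s\ge1$ such that:

- (i) all in-degrees and out-degrees of $S$ are at most $2s$;
- (ii) each vertex has at most $4s^2$ others within $\Gamma$-distance two;
- (iii) distinct $u,v$ within $\Gamma$-distance two satisfy $|S(u)\setminus S(v)|=|S(v)\setminus S(u)|\ge s/4$.

**Case 1: some fiber $X$ satisfies Lemma A.3(a).** Take $W=X$, $S=R$, $s=d$ and $\Gamma=R\cup R^{-1}$.

In the remaining cases, every non-singleton fiber is partitioned into cliques.

**Case 2: a clique pair in some fiber $X$ has a witness in $X$.** Take $W=X$ and $\Gamma=T$. Let $S$ be the class from Lemma A.4 and let $s$ be its valency. Since $h<2d\le2s$, conditions (i)–(iii) hold.

**Case 3: no clique pair has a witness in its own fiber.** Let $X$ be a largest fiber. For $(u,v)\in T$ we have $c(u,u)=c(v,v)$ and $c(u,v)=c(v,u)$. As $u$ and $v$ are not twins, they have a witness in another fiber $Y$.

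Lemma A.4 gives a class $R\subseteq X\times Y$. Let $s$ be its out-degree and $s'$ its in-degree. On $T$ we have $m:=|R(u)\setminus R(v)|>s/2$.

Let $M$ be the $X\times Y$ incidence matrix of $R$. The entries of $MM^\top$ are constant on classes. Since $X$ contains no witness,

$$MM^\top(\mathbf 1_u-\mathbf 1_v)=m(\mathbf 1_u-\mathbf 1_v)\qquad\text{for }(u,v)\in T.$$

These differences span a space $E_X$ of dimension $|X|(1-1/h)\ge2|X|/3$. The map $M^\top$ is injective on $E_X$ and sends it into the $m$-eigenspace of $M^\top M$. Therefore

$$2|X|/3\le|Y|\le|X|,\qquad s\le s'\le3s/2 .$$

In particular $|Y|\ge2$, so $Y$ has cliques too. Their difference vectors span a space $E_Y$ of dimension at least $2|Y|/3$. By the same calculation, $M^\top M$ acts on $E_Y$ as the scalar $m'=|R^{-1}(y)\setminus R^{-1}(y')|$, where $(y,y')$ is any clique pair in $Y$.

The spaces $M^\top E_X$ and $E_Y$ have total dimension above $|Y|$. They share a nonzero vector, so $m'=m$.

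Take $W=X\cup Y$ and $S=R\cup R^{-1}$, which satisfies (i). If $s=1$, then $s'=1$ and $S$ is a perfect matching, so $\Gamma=S$ works.

If $s\ge2$, let $\Gamma$ consist of the cliques of $X$ and $Y$. Condition (iii) follows from $m'=m>s/2$. Since $s'\ge2$, two distinct vertices $u,w\in X$ have a common $R$-neighbor. Then $w$ has a common neighbor with every member of the clique of $u$: either $w$ lies in that clique and $T$ is a class, or $w$ lies outside it and is not a witness. Hence $h\le ss'$. The symmetric argument, using $s\ge2$, bounds the cliques of $Y$. This proves (ii).

**Choosing the bits.** Draw $\kappa$ uniformly and put

$$\lambda(u)=\sum_{y\in S(u)}\kappa(y)\in\mathbb N^{16}.$$

For distinct $u,v$ within distance two, consider the event $\lambda(u)=\lambda(v)$. Write $j=|S(u)\setminus S(v)|$, so that $j\ge\mu:=\lceil s/4\rceil$. The event has probability

$$\Big(\tbinom{2j}{j}4^{-j}\Big)^{16}\le(3j+1)^{-8}\le(3\mu+1)^{-8}\le(16\mu)^{-4}.$$

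It involves the bits of at most $4s$ vertices. Each of these lies in at most $2s$ sets $S(u')$, and each $u'$ belongs to at most $4s^2$ events. The event thus shares variables with at most $32s^4\le8192\mu^4$ events.

Since $\mathrm e\cdot8192/16^4=\mathrm e/8<1$, (F2) yields $\kappa$ under which every vertex is clean. ∎

**Theorem A.6.** *(Theorem 5.1 in the main text) Every 2-structure has an identifying 32-bit labeling, which can be sampled in expected polynomial time.*

*Proof.* We use induction on $|V|$. In a discrete structure every vertex is definable, so a sentence can specify all pair colors. The all-zero labeling then works.

If there are twins, take the twin classes as blocks, with constant positions. By induction the quotient has an identifying labeling $\bar\ell$. Give each vertex the label of its block and apply Lemma A.1.

Otherwise, Lemmas A.5 and A.2 give a blocking, definable in $(\mathcal A,\kappa)$, in which every vertex of $W$ lies in a block of size at least two. The quotient is smaller, so it has an identifying 32-bit labeling $\bar\ell$.

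For $v\notin W$, put $\ell(v)=\bar\ell(\{v\})$. For $v$ in a block $B\subseteq W$, let $\ell(v)$ be $\kappa(v)$ followed by:

- the first half of $\bar\ell(B)$, if $v$ has the lowest position in $B$;
- the second half of $\bar\ell(B)$, if $v$ has the next position;
- sixteen zeros otherwise.

The set $W$ is definable in $\mathcal A$, and $\kappa$ is read from $\ell$. The blocking is therefore definable in $(\mathcal A,\ell)$. Positions include $\kappa$, so $\bar\ell(B)$ and $\ell^*(B)$ determine each other given the color of $B$. Lemma A.1 completes the induction. The time bound follows as in Section 4.2. ∎

### A.5. Hypergraphs of Bounded Rank

**Lemma A.7.** *For each $r$ there is a constant $C$ with the following property. Let $\mathcal A$ be a twin-free, non-discrete $r$-structure with a largest fiber $X$. There is a labeling $\kappa$ such that:*

- *its total length is at most $C|X|$, and $|\kappa(v)|$ is constant on each fiber;*
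- *some $\Gamma$ and $\lambda$ definable in $(\mathcal A,\kappa)$ have $|W_0|\ge|X|/2$.*

*For fixed $r$, it can be sampled in expected polynomial time.*

*Proof.* **Easy cases.** Suppose some class is a bijection from $X$ to another fiber. Use it as $\Gamma$, let $\lambda$ distinguish the two fibers, and leave $\kappa$ empty. Assume from now on that no such class exists.

Let $d$ be as in Lemma A.3, and let $d_0$ be a sufficiently large constant depending on $r$. If $d\le d_0$, let $\Gamma$ be the symmetrization of a class attaining $d$. Let $\kappa=\lambda$ be a greedy distance-two coloring of $\Gamma$ with $4d_0^2+1$ colors. Assume from now on that $d>d_0$.

**A separating class.** In case (b) of Lemma A.3, a witness exists. Otherwise, replacing all occurrences of a vertex of $X$ in a tuple by an absent member of its clique would preserve the color. Since $h>d\ge r$, every $r$-tuple misses a member of each clique. Any transposition within a clique can then be carried out on the tuple by at most three such replacements. This would give twins.

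Lemmas A.3 and A.4 therefore provide a graph $\Gamma$ on $X$ with degrees between $1$ and $2d$. They also provide a class $R$ of tuples $(u,t_1,\dots,t_j)$ with distinct entries and $1\le j<r$, such that

$$|R(u)\setminus R(v)|\ge|R(u)|/4\tag{1}$$

for distinct $u,v$ within $\Gamma$-distance two.

**Coordinates with few values lie in small fibers.** Let $Z_i$ be the fiber containing $t_i$. The pairs $(u,t_i)$ form a class. Let $n_i$ be its out-degree and $n_i'=n_i|X|/|Z_i|\ge n_i$ its in-degree. By regularity, each of the $n_i$ possible values of $t_i$ occurs in exactly $|R(u)|/n_i$ tuples of $R(u)$.

If $n_i'=1$, this class is a bijection. That was excluded when $Z_i\ne X$, and it forces $d=1$ when $Z_i=X$. So $n_i'\ge2$.

The relation on $X$ of being distinct and sharing a neighbor in this class is thus nonempty and definable. Its valency is at least $d$ and at most $n_in_i'$. Hence

$$|Z_i|\le|X|\,n_i^2/d.\tag{2}$$

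Put $\tau_a=d^{(2r)^{-a}/4}$ for $0\le a\le r$. One of the $r$ intervals $(\tau_a,\tau_{a-1}]$ contains no $n_i$. Let $\tau$ be its left endpoint. Every coordinate is then either *near*, with $n_i\le\tau$, or *far*, with $n_i>\tau^{2r}$. By (2), near coordinates have $|Z_i|\le|X|/\sqrt d$.

**One trial.** For every $i$ and $z\in Z_i$, draw an independent variable $\xi_{i,z}$. It is uniform in $[d]$ if $i$ is near, and a uniform sign if $i$ is far. Store it at $z$. Since $\lceil\log_2d\rceil\le\sqrt d$, the trial uses at most $r|X|$ bits. Define

$$L(u)=\sum_{\mathbf t\in R(u)}\ \prod_{i=1}^j\xi_{i,t_i}.$$

This function is definable from the stored values by counting.

Fix $u,v$ as in (1). Group the monomials of $P=L(u)-L(v)$ by their near entries $\mathbf b$, and write $P=\sum_{\mathbf b}\xi^{\mathbf b}P_{\mathbf b}$. Each $P_{\mathbf b}$ is a homogeneous multilinear polynomial in the far variables, with coefficients in $\{0,\pm1\}$.

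At most $\tau^{r-1}$ choices of $\mathbf b$ occur in $R(u)$. By (1), one of them accounts for at least $|R(u)|/(4\tau^{r-1})$ tuples of $R(u)\setminus R(v)$. Fix this $\mathbf b$.

If there are no far coordinates, then $P_{\mathbf b}=1$. Otherwise, each far variable occurs in fewer than $|R(u)|/\tau^{2r}$ of these tuples. A greedy choice then gives at least $\tau/(4r)$ variable-disjoint monomials of $P_{\mathbf b}$. By (F3),

$$\Pr[P_{\mathbf b}=0]\le B\tau^{-\beta}$$

for constants $B,\beta>0$ depending only on $r$.

Fix far values with $P_{\mathbf b}\ne0$. Then $P$ is a nonzero polynomial of degree below $r$ in the near variables. By the Schwartz–Zippel lemma, it vanishes with probability at most $r/d$. Since $\tau\ge\tau_r$, there is $\eta=\eta(r)>0$ such that, for $d_0$ large enough,

$$\Pr[L(u)=L(v)]\le B\tau^{-\beta}+r/d\le d^{-\eta}.$$

**Repetition.** Let $\kappa$ store $\lceil3/\eta\rceil$ independent trials, and let $\lambda(u)$ list their values $L(u)$. The total length is $O_r(|X|)$.

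A vertex fails to be clean with probability at most $4d^2\cdot d^{-3}=4/d$. It and one fixed neighbor are therefore both clean with probability at least $1-8/d\ge3/4$. By Markov's inequality, $|W_0|\ge|X|/2$ with probability at least $1/2$. We repeat until this happens. ∎

**Theorem A.8.** *(Theorem 5.3 in the main text) Every $r$-structure on $n$ vertices has an identifying labeling of total length at most $4Cn$. For fixed $r$, it can be sampled in expected polynomial time.*

*Proof.* We use induction on $n$. A discrete structure receives empty labels.

If there are twins, contract the twin classes and label the quotient by induction. Put each block's label on one member and leave the other labels empty. The total length is unchanged, and Lemma A.1 applies.

Otherwise, use Lemmas A.7 and A.2. The quotient has at most $n-|X|/4$ vertices. Let $\bar\ell$ be its labeling from the induction hypothesis. Give each vertex the label $\kappa(v)$, and append $\bar\ell(B)$ at the lowest-position vertex of each block $B$.

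The length of $\kappa(v)$ is determined by the fiber of $v$ in $\mathcal A$. Hence $\kappa$, and with it the blocking, is definable in $(\mathcal A,\ell)$. Lemma A.1 applies as before. The total length is at most

$$C|X|+4C(n-|X|/4)=4Cn.$$

The time bound follows as in Section 4.2. ∎

### A.6. Lower Bounds and Consequences

*Proof of Theorem 5.4.*

1. Take $n/3$ disjoint triangles. If two carry the same labels $a,b,c$, replace them by a hexagon labeled $a,b,c,a,b,c$. Color refinement does not detect this change, and neither test is stronger than color refinement on graphs. All triangles must therefore carry different label multisets. At most $2^{3(L+1)}$ such multisets have total length at most $L$. So at least half of the triangles need $\Omega(\log n)$ bits.

2. On $r$ vertices, let one hypergraph consist of the even-sized subsets and another of the odd-sized subsets, omitting sets of size below two. Exactly one contains $V$, so they are not isomorphic. Every $k$-tuple misses some vertex $w$. Toggling $w$ matches the hyperedges of the two hypergraphs that have any given intersection of size at least two with the tuple. Under any common vertex labeling, all initial colors therefore agree, and so do all later colors.

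3. Take the $\mathsf C^{2m}$-equivalent pair $\mathcal G,\mathcal G'$ from (F1), with $n\le2am$. If a labeling of $\mathcal G$ has total length at most $m$, list its vertices with nonempty labels in a tuple of length at most $m$. Some tuple in $\mathcal G'$ satisfies the same $\mathsf C^{2m}$ formulas. Copy the labels to it. The two labeled graphs are $\mathsf C^m$-equivalent, so $\varepsilon=1/(2a)$ works.

4. Let $\mathcal G_0,\mathcal G_1$ be the $\mathsf C^k$-equivalent pair from (F1), of order $g$. Take $N$ disjoint copies of $\mathcal G_0$. Independently, each copy receives a constant labeling with probability at least $2^{-bg}$. If $b\le(\log_2N)/(2g)$, some copy does so with probability at least $1-\mathrm e^{-\sqrt N}$. Replacing it by $\mathcal G_1$, with the same constant label, gives a non-isomorphic $\mathsf C^k$-equivalent labeled graph. ∎

*Proof of Theorem 5.5.* In Algorithm 1, resolve every choice of case, fiber, class and threshold by taking the first admissible one, using the canonical order of WL colors. Admissibility depends only on classes and their counts.

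A decoder can then retrace the algorithm. It reads $\kappa$ from the labels instead of sampling it, and reads the quotient labels from the block contents. It rejects if the labels have the wrong form or a round fails to shrink the structure. On reaching a discrete structure, it orders the vertices by color and undoes the quotients. By the proof of Lemma A.1, every accepting run returns a copy of the input. The constructed labelings are accepted.

It remains to run this decoder on the color table. Represent each relation on a current quotient by its preimage on the original vertices. By the translation in Lemma A.1, this preimage is definable, so it is a set of rows of the table. Boolean operations, coordinate rearrangements and weighted counts over one coordinate can be evaluated on rows in polynomial time. Blocks are counted by dividing by their sizes.

Each decoder step uses polynomially many such operations. This covers WL refinement, the twin test, the choice of classes, the sums defining $\lambda$, the greedy matching and the quotient colors. After each step, replace colors by their ranks and retain a dictionary for undoing the quotient. There are fewer than $n$ rounds, so the total time is polynomial. ∎

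*Proof of Corollary 5.6.* The color table is definable as an ordered structure in fixed-point logic with counting (Otto, 1997). On ordered structures, fixed-point logic expresses every polynomial-time property (Immerman, 1986; Vardi, 1982). Read $U_1,\dots,U_{32}$ as a labeling, and let $\varphi$ say that the decoder accepts and returns a graph in $P$. Every accepting run returns a copy of $\mathcal G$, and at least one labeling is accepted. ∎

*Proof of Theorem 6.1.* Only finitely many labeled inputs occur. If $(\mathcal G,\ell)$ is identified, its color multiset determines $\mathcal G$ up to isomorphism. Let $N$ output $f(\mathcal G)$ on this multiset.

Let $\pi(\mathcal G)$ be the fraction of the allowed labelings that are identifying. It is isomorphism-invariant, and it is positive by Theorem 5.1 or 5.3. Let $N'$ output $f(\mathcal G)/\pi(\mathcal G)$ on identified inputs and zero on all others. This is well defined, because an identified input shares its color multiset only with isomorphic inputs. The average of $N'$ is $f(\mathcal G)$. ∎
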